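\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\fPT}{f_{\mathrm{PT}}}
\newcommand{\ftgt}{f_{\mathrm{tgt}}}
\newcommand{\Tmax}{\widehat T_{\max}}
\newcommand{\Top}{\widehat T_{\mathrm{op}}}
\newcommand{\rh}{\widehat\varrho}
\newcommand{\tr}{\operatorname{tr}}

\title{A Short Proof of the Early Stopping Rate for Fine-tuned Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
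\maketitle

\begin{abstract}
Language models are usually adapted to a new task by a short run of gradient descent from pretrained weights. The main theorem of \citet{SR26} supports this practice: a sufficiently wide transformer, fine-tuned on $N$ samples and stopped by a data-dependent rule, has mean squared error $\mathcal O(N^{-1/2})$. We give a short, self-contained proof. A single inequality covers attention, layer normalization and fully connected layers, so no layer Jacobian is computed. A single lemma covers pretraining and fine-tuning. The statistical step uses one quadratic form and one exponential moment bound in place of empirical process theory. Apart from textbook facts, we quote only the bound on the norm of a Gaussian matrix.
\end{abstract}

\section{Introduction}

Fine-tuning starts from a trained model and stops long before the new data are interpolated. \citet{SR26} study this procedure for transformers by combining the Neural Tangent Kernel (NTK) of \citet{JGH18} with the stopping rule of \citet{RWY14}. Their Theorem~1 bounds the population error by $\mathcal O(N^{-1/2})$ once the width is large enough.

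Their proof has several stages. It estimates the Jacobians of the query, key, value, output and normalization parameters one at a time. It then calls on \citet{Lee19} for fully connected layers, on \citet{Yang20} for the limiting kernel, and on \citet{SR24} for the warm start and the error bound. That bound rests in turn on the empirical process arguments of \citet{RWY14}. How much of this does the theorem need?

In this paper we prove the theorem without using any of these results. Our contributions are:
\begin{enumerate}
\item We derive stability of the gradient from one inequality for elementary gates and one linear identity (Lemma~\ref{lem:stable}). The backpropagated vector is needed only at initialization, where it is exactly Gaussian given the hidden weights. No gradient independence assumption is made.
\item We obtain the limiting kernel from a forward pass alone, by differentiating in a random direction (Lemma~\ref{lem:init}).
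\item We bound the empirical error and the Hilbert norm together, at all times up to the stopping threshold (Lemma~\ref{lem:kernel}). An elementary recursion then gives the population error (Lemma~\ref{lem:norms}).
\end{enumerate}
The proof allows any fixed depth, number of heads and sequence length. It covers residual connections, layer normalization, and both the standard and the NTK parameterization.

\section{RELATED WORK}

\paragraph{Early stopping theory.}
The stopping rule is due to \citet{RWY14}, and \citet{SR24} adapted it to warm starts and changing kernels. The spectral estimates in Lemma~\ref{lem:kernel} are classical \citep{YRC07,RWY14}, and we treat the noise by the Gaussian integration device of \citet{HKZ12}. Comparisons of empirical and population norms like Lemma~\ref{lem:norms} are also known. They are usually proved by localized empirical processes or by an operator Bernstein inequality, as in \citet{MPW22}. Our proof instead adapts the approachability argument of \citet{Bla56}. \citet{RS17} develop the general principle of deducing tail bounds from such pathwise inequalities.

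\paragraph{Kernel view of neural networks.}
The closest antecedent of Lemma~\ref{lem:stable} is \citet{LZB20}. They bound the Hessian by pairing an $\ell_2\times\ell_2\to\ell_1$ bound for each layer with an $\ell_\infty$ bound for backpropagated vectors, and we borrow this pairing. \citet{ZLB22} use the Gaussianity of outgoing weights to treat acyclic networks whose neurons apply an activation to a weighted sum. What we add is a scaling under which attention and normalization satisfy the same $\ell_1$ bound, and an identity that needs the $\ell_\infty$ bound at one point only.

Writing a transformer as a program of vectors and scalars follows \citet{Yang19}, as does the Gaussian induction along the forward pass. The existence of its limiting NTK is due to \citet{Yang20}. We reprove it because we also need moment bounds and continuity. The induction that keeps gradient descent in a ball is the usual one \citep{Lee19}, and enlarging the ball to accommodate a warm start is the idea of \citet{SR24}.

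\section{BASIC SETUP AND PRELIMS}

\subsection{Statistical framework}

A network is pretrained on a source sample of size $N_1$, giving $\fPT$. It is then fine-tuned on $N=N_2$ target observations
\[
Y_i=\ftgt(X_i)+w_i,\qquad i=1,\dots,N,
\]
with $X_i$ i.i.d.\ from $P$. The random initialization, the source sample and the target inputs are independent. The function $\ftgt$ may be fixed, or may depend on the width and the pretraining stage. For a function $h$ we write
\[
\|h\|_2^2=\int h^2\,dP,\qquad \|h\|_N^2=\frac1N\sum_i h(X_i)^2,
\]
and we use $\|\cdot\|_N$ likewise on $\R^N$. An unmarked norm is the Euclidean norm of all entries of an array.

\subsection{Network Structure}\label{sec:net}

The model of \citet{SR26} is a transformer decoder whose width, embedding dimension and key dimension all equal $n$. Attention logits have the form $q^\top k/n$. Tokens are pooled by a fixed linear combination, and the readout is linear. Only $n$ grows.

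\paragraph{Gates.}
We describe the network by a fixed number of \emph{nodes}, each a vector in $\R^n$ or a scalar. A scalar with \emph{value} $s$ is stored as $\sqrt n\,s$. The initial nodes are the coordinates of the input $x$ and the vector parameters, namely biases, normalization gains and the weight vector of each input coordinate. Every other node is computed from earlier ones by one of three gates:
\begin{enumerate}[label=(G\arabic*),leftmargin=3.5em]
\item a product $UV/\sqrt n$, where $UV$ is an $n\times n$ matrix parameter times a vector, an inner product of two vectors, or a vector times a stored scalar;
\item a function $\psi$ applied coordinatewise to several vectors;
\item the function $\sqrt n\,\psi(\cdot/\sqrt n)$ applied to several stored scalars.
\end{enumerate}
Each $\psi:\R^k\to\R$ is fixed and has a Lipschitz gradient. Each matrix is used at a single stage, where it multiplies finitely many vectors that have already been computed. With $p$ denoting all parameters, the output is
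\[
F(p,x)=a^\top z_{\mathrm{out}}/\sqrt n+b,
\]
where $z_{\mathrm{out}}$ is a computed vector node and the readout parameters $a,b$ enter no gate.

A transformer has this form. Linear layers, logits and the multiplication of a value vector by an attention weight are of type (G1), after the output projection is split into one matrix per head. Activations, linear combinations, the constant vector $\mathbf 1$ and multiplication by a gain are of type (G2). Each softmax weight, with or without a causal mask, is of type (G3). Layer normalization computes a mean and a variance by inner products and multiplies the centered vector by $(s+\varepsilon_0)^{-1/2}$, where $s$ is the variance and $\varepsilon_0>0$ is fixed. Extended by its tangent line to $s<0$, this function is admissible in (G3).

\paragraph{Weight distribution.}
Pretraining starts at a random parameter $\omega$ with independent Gaussian entries. Within each block the entries have a common law that does not depend on $n$. The matrices and $a$ are centered. The factor $n^{-1/2}$ in the gates supplies the usual variance $\mathrm{const}/n$.

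\paragraph{Training.}
Put $f(\theta,x)=F(\omega+\Lambda\theta,x)$, where $\Lambda$ multiplies each block by a number. Gradient descent on the squared loss is
\begin{equation}\label{eq:gd}
\theta_{\tau+1}=\theta_\tau+\frac\eta N\sum_i\bigl(Y_i-f_\tau(X_i)\bigr)\nabla f(\theta_\tau,X_i),\qquad f_\tau=f(\theta_\tau,\cdot).
\end{equation}
For the standard parameterization, let $\Lambda$ equal $1$ on the matrices and on $a$, and $n^{-1/2}$ on the other blocks. Then $\theta$ is $\sqrt n$ times the displacement of the original weights, and \eqref{eq:gd} is exactly gradient descent on those weights with learning rate $\epsilon=\eta/n$. For the NTK parameterization, $\Lambda$ is a fixed constant on each block and the learning rate is $\eta$.

\subsection{Neural Tangent Kernel}

The stationary kernel is
\[
\KK(x,x')=\lim_{n\to\infty}\langle\nabla f(0,x),\nabla f(0,x')\rangle .
\]
Lemma~\ref{lem:init} shows that it exists and is deterministic and continuous. The input set is compact, so $\kappa^2=\sup_x\KK(x,x)$ is finite and the reproducing kernel Hilbert space $\HH$ of $\KK$ is separable. Let $K=(\KK(X_i,X_j)/N)_{i,j}$, with eigenvalues $\widehat\lambda_1\ge\dots\ge\widehat\lambda_N$.

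We compare \eqref{eq:gd} with kernel gradient descent,
\begin{equation}\label{eq:kgd}
h_0=0,\qquad h_{\tau+1}=h_\tau+\frac\eta N\sum_i\bigl(Y_i-f_0(X_i)-h_\tau(X_i)\bigr)\KK(\cdot,X_i),
\end{equation}
through the discrepancy $d_\tau=f_\tau-f_0-h_\tau$. During fine-tuning, $f_0=\fPT$.

\subsection{Early stopping with data-dependent stopping rule}\label{sec:stop}

Let $\sigma>0$ be the noise level, and put
\[
h^*=\ftgt-\fPT,\qquad C_\HH=\|h^*\|_\HH,\qquad \beta=\frac{C_\HH^2}{2e},\qquad \alpha=\frac{\sigma\kappa}{\beta}.
\]
The critical radius $\rh$ is the least $\varrho>0$ such that
\begin{equation}\label{eq:crit}
\widehat{\mathcal R}_K(\varrho):=\Bigl[\frac1N\sum_i\min\{\widehat\lambda_i,\varrho^2\}\Bigr]^{1/2}\le\frac{\beta\varrho^2}{\sigma}.
\end{equation}
The threshold $\Tmax$ is one less than the first $\tau\ge1$ for which \eqref{eq:crit} fails at $\varrho=(\eta\tau)^{-1/2}$. The ratio $\widehat{\mathcal R}_K(\varrho)/\varrho^2$ decreases continuously from $\infty$ to $0$, so equality holds at $\rh$. Since $\tr K\le\kappa^2$, we have
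\begin{equation}\label{eq:radius}
\Tmax=\Bigl\lfloor\frac1{\eta\rh^2}\Bigr\rfloor,\qquad \rh^2\le\frac{\alpha}{\sqrt N}.
\end{equation}

The stopping time $\Top$ is the first minimizer of $C_*/(\eta\tau)+g(\tau)$ over $1\le\tau\le\Tmax$, and is $0$ if $\Tmax=0$. Here $C_*>0$ is a constant and $g$ is a nondecreasing upper bound for the difference term $D_\tau^2$ of \citet{SR24}, which in our notation is $4\|d_\tau\|_N^2$. In \citet{SR26} this bound vanishes as the width grows. We allow any $g\ge0$ such that, for some constant $C_g>0$,
\begin{equation}\label{eq:g}
\Prob\bigl(g(\Tmax)>C_gN^{-1/2}\bigr)\to0\qquad(n\to\infty).
\end{equation}
We will prove that the least upper bound, $g(\tau)=\max_{j\le\tau}D_j^2$, satisfies \eqref{eq:g}.

\section{THEORETICAL GUARANTEES}

\subsection{Assumptions}\label{sec:ass}

The numbering matches that of \citet{SR26}. Let $\mathcal D$ denote the source sample together with the target inputs.

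\begin{assumption}
The difference $h^*$ lies in $\HH$. It is nonzero, as the definition of $\rh$ requires.
\end{assumption}
\begin{assumption}
Source and target inputs take values in a compact set $\mathcal X$.
\end{assumption}
\begin{assumption}
Given $\mathcal D$ and $\omega$, the $w_i$ are independent and centered, with $\E e^{tw_i}\le e^{t^2\sigma^2/2}$ for all real $t$.
\end{assumption}
\begin{assumption}\label{ass:res}
Given $\mathcal D$, the initial residual $\|Y-\fPT\|_N$ is bounded in probability as $n\to\infty$.
\end{assumption}
\begin{assumption}
Almost surely, $K$ and its source analogue $K^{\mathrm{src}}$ are positive definite.
\end{assumption}
\begin{assumption}
The activation function has a Lipschitz derivative.
\end{assumption}
\begin{assumption}
Pretraining runs \eqref{eq:gd} on the source sample from $\theta=0$, for any number of steps or to convergence, with a step size below $2/\lambda_{\max}(K^{\mathrm{src}})$. Fine-tuning uses $0<\eta\le\min\{1,1/\widehat\lambda_1\}$. Both step sizes may depend on $\mathcal D$, but not on $n$.
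\end{assumption}

We have made explicit two conditions on which the original proof relies. Its pretraining step needs the rank condition on the source sample. Its statistical step takes the condition on $\eta$ from \citet[Theorems 1 and 2]{SR24}. Remarks~\ref{rem:rank} and~\ref{rem:step} relax both.

\subsection{Fine-tuning}

We first state the lemma that reduces the network to its kernel. It applies to either sample, and the starting point may depend on the initialization in any way.

\begin{lemma}[Network linearization]\label{lem:lin}
Fix inputs $X_1,\dots,X_N\in\mathcal X$ with $K$ positive definite, and fix $0<\eta<2/\widehat\lambda_1$. Suppose that $\|\theta_0\|$ and $\|Y-f_0\|_N$ are bounded in probability as $n\to\infty$. Then $\sum_\tau\|\theta_{\tau+1}-\theta_\tau\|$ is bounded in probability, and
\[
\sup_{\tau\ge0}\bigl(\|d_\tau\|_N+\|d_\tau\|_2\bigr)\to0\quad\text{in probability.}
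\]
\end{lemma}

\begin{theorem}[Theorem 1 of \citealp{SR26}]\label{thm:main}
Fix the sample sizes and let the assumptions of Section~\ref{sec:ass} hold. For every $\gamma\in(0,1)$ there is an $M$ such that, for every width $n\ge M$, the bound
\begin{equation}\label{eq:main}
\|f_{\Top}-\ftgt\|_2^2\le C\,N^{-1/2}
\end{equation}
holds in each of the following senses:
\begin{enumerate}[label=(\alph*)]
\item with probability at least $1-\gamma-2\,\E\exp(-N\rh^2)$, where $C$ depends only on $C_\HH,\sigma,\kappa$ and $C_g/C_*$;
\item with probability at least $1-\gamma$, where $C$ depends on these quantities and on $\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
There are three steps.
\begin{enumerate}
\item On every fixed ball around $\theta=0$, inner products of gradients converge uniformly to $\KK$ (Lemmas~\ref{lem:init} and~\ref{lem:stable}).
\item Residuals therefore contract, and gradient descent stays in such a ball. This gives Lemma~\ref{lem:lin}, which we apply first to pretraining and then to fine-tuning.
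\item Up to time $\Tmax$, the kernel error $h_\tau-h^*$ has bounded Hilbert norm and squared empirical norm $\mathcal O(1/(\eta\tau))$ (Lemma~\ref{lem:kernel}). Passing to the population norm costs $\mathcal O(N^{-1/2})$ (Lemma~\ref{lem:norms}).
\end{enumerate}
Appendix~\ref{app:proofs} contains the complete proof.
\end{proof}

\begin{remark}
The expectation in (a) is there because $\rh$ is random. \citet{SR26} print the exponent as $N\rh$ in their main text, and as $N\rh^2$ where the theorem is restated and proved in their appendix. Part (a) is the latter statement, with $c_1=2$ and $c_2=1$. If the implied constant may depend on $\gamma$, part (b) implies the statement with either exponent. The remaining reading, with exponent $N\rh$ and a constant free of $\gamma$, is false under these assumptions (Appendix~\ref{app:exp}).
\end{remark}

\section{Specific fine-tuning settings}

The second theorem of \citet{SR26} concerns a pretrained backbone with a new head. It needs no further estimates.

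\begin{corollary}
Keep the first $k$ layers of $\fPT$, attach an independent Gaussian linear head, and train all parameters. If the assumptions on the target task hold for this network, its kernel and its initial function, then Theorem~\ref{thm:main} holds for it.
\end{corollary}

\begin{proof}
The original Gaussian weights of the backbone, together with the new head, form an initialization as in Section~\ref{sec:net}. Relative to it, fine-tuning starts at a subvector of the pretraining displacement, padded with zeros. The proof of Theorem~\ref{thm:main} uses pretraining only to show that this starting point is bounded in probability.
\end{proof}

\section{DISCUSSION}

The architecture enters the proof only through its decomposition into gates. The $1/n$ scaling of the logits is what makes them gates of type (G1), so the argument does not cover $1/\sqrt n$ attention. As in the original theorem, the width threshold depends on the sample sizes and is not explicit. For this reason convergence in Lemma~\ref{lem:lin} is enough, and we do not claim a rate in $n$ there.

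\begin{thebibliography}{99}

\bibitem[Blackwell(1956)]{Bla56}
D.~Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific Journal of Mathematics}, 6, 1956.

\bibitem[Hsu et~al.(2012)]{HKZ12}
D.~Hsu, S.~M. Kakade, and T.~Zhang. A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electronic Communications in Probability}, 17, 2012.

\bibitem[Jacot et~al.(2018)]{JGH18}
A.~Jacot, F.~Gabriel, and C.~Hongler. Neural tangent kernel: convergence and generalization in neural networks. \emph{NeurIPS}, 2018.

\bibitem[Lee et~al.(2019)]{Lee19}
J.~Lee, L.~Xiao, S.~Schoenholz, Y.~Bahri, R.~Novak, J.~Sohl-Dickstein, and J.~Pennington. Wide neural networks of any depth evolve as linear models under gradient descent. \emph{NeurIPS}, 2019.

\bibitem[Liu et~al.(2020)]{LZB20}
C.~Liu, L.~Zhu, and M.~Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. \emph{NeurIPS}, 2020.

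\bibitem[Ma et~al.(2022)]{MPW22}
C.~Ma, R.~Pathak, and M.~J. Wainwright. Optimally tackling covariate shift in RKHS-based nonparametric regression. arXiv:2205.02986, 2022.

\bibitem[Rakhlin and Sridharan(2017)]{RS17}
A.~Rakhlin and K.~Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. \emph{COLT}, 2017.

\bibitem[Raskutti et~al.(2014)]{RWY14}
G.~Raskutti, M.~J. Wainwright, and B.~Yu. Early stopping and non-parametric regression: an optimal data-dependent stopping rule. \emph{Journal of Machine Learning Research}, 15, 2014.

\bibitem[Sun and Raskutti(2024)]{SR24}
Z.~Sun and G.~Raskutti. Reliable and scalable variable importance estimation via warm-start and early stopping. arXiv:2412.01120, 2024.

\bibitem[Sun and Raskutti(2026)]{SR26}
Z.~Sun and G.~Raskutti. A theoretical framework for LLM fine-tuning using early stopping for non-random initialization. arXiv:2602.13942, 2026.

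\bibitem[Vershynin(2010)]{Ver10}
R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.

\bibitem[Yang(2019)]{Yang19}
G.~Yang. Tensor programs I: wide feedforward or recurrent neural networks of any architecture are Gaussian processes. arXiv:1910.12478, 2019.

\bibitem[Yang(2020)]{Yang20}
G.~Yang. Tensor programs II: neural tangent kernel for any architecture. arXiv:2006.14548, 2020.

\bibitem[Yao et~al.(2007)]{YRC07}
Y.~Yao, L.~Rosasco, and A.~Caponnetto. On early stopping in gradient descent learning. \emph{Constructive Approximation}, 26, 2007.

\bibitem[Zhu et~al.(2022)]{ZLB22}
L.~Zhu, C.~Liu, and M.~Belkin. Transition to linearity of general neural networks with directed acyclic graph architecture. \emph{NeurIPS}, 2022.

\end{thebibliography}

\appendix

\section{Theoretical Results}\label{app:proofs}

\subsection{NTK at random initialization}

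\begin{lemma}\label{lem:init}
Every moment of $f(0,x)$ and of $\|\nabla f(0,x)\|$ is bounded uniformly in $n$ and $x\in\mathcal X$. Moreover, $\langle\nabla f(0,x),\nabla f(0,x')\rangle$ converges in mean square to a deterministic continuous kernel $\KK(x,x')$.
\end{lemma}

\begin{proof}
Let a dot denote the derivative at $\theta=0$ in an independent standard Gaussian direction. Take inputs $(x_n,x_n')\to(x,x')$, and compute the nodes and their dots on both inputs, stage by stage. Record the vectors as the columns of a table with rows $Z_1,\dots,Z_n$. Record the scalar values in a list $s_n$, which starts as $(x_n,x_n',n^{-1/2})$.

Call $\chi$ \emph{regular} if $|\chi(y)-\chi(y')|\le c\|y-y'\|(1+\|y\|+\|y'\|)^c$ for some $c$. This class is closed under composition. It contains the polynomials, each $\psi$, and the partial derivatives of each $\psi$. We maintain the following property.
\begin{quote}
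The entries of $Z_i$ and $s_n$ have all moments bounded, uniformly in $n$, $i$ and the inputs. The list $s_n$ and each average $n^{-1}\sum_i\chi(Z_i)$ with $\chi$ regular converge in probability to constants determined by $(x,x')$.
\end{quote}
Three operations preserve it. In each case the moment bounds follow from polynomial growth and Jensen's inequality.
\begin{enumerate}[label=(\roman*)]
\item Append to $s_n$ a regular average, or a continuous function of $s_n$ of polynomial growth. Convergence is immediate.
\item Append a column $\chi(Z_i,s_n)$ with $\chi$ regular. Replacing $s_n$ by its limit $s$ changes any regular average by $O_\Prob(\|s_n-s\|)$, and leaves a regular average of the old rows.
\item Append a column of new independent standard Gaussians $\zeta_i$. Given the old table, $n^{-1}\sum_i\chi(Z_i,\zeta_i)$ has variance $O_\Prob(1/n)$. Its conditional mean is the average of the regular function $y\mapsto\E\chi(y,\zeta_1)$.
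\end{enumerate}
These operations produce the vector parameters and all gates other than matrix products, together with their dots. A matrix $W$ produces the columns
\[
Wu/\sqrt n,\qquad (W\dot u+\dot Wu)/\sqrt n
\]
for finitely many existing columns $u$. The pair $(W,\dot W)$ is independent of the past and is never used again. Given the past, the new rows are i.i.d.\ $\mathcal N(0,C_n)$, where the entries of $C_n$ are averages of quadratic functions of the old rows. Without changing the joint law, we may generate them by multiplying new standard Gaussian vectors by $C_n^{1/2}$. This uses only (i)--(iii), so the property holds throughout.

The outputs and their dots form one more Gaussian row of this kind, plus independent Gaussian terms from $b$. Hence they have bounded moments, and $(\dot f(x_n),\dot f(x_n'))$ converges in law to $\mathcal N(0,\Theta)$ for some $\Theta$ determined by $(x,x')$.

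On the other hand, given $\omega$ this pair is $\mathcal N(0,\Theta_n)$, where $\Theta_n$ is the Gram matrix of the two gradients. This bounds the moments of the gradient norms. Comparing characteristic functions gives
\[
\E e^{-k\,t^\top\Theta_nt}\to e^{-k\,t^\top\Theta t}\qquad(t\in\R^2,\ k=1,2).
\]
Thus the variance of $e^{-t^\top\Theta_nt}$ tends to zero, and $\Theta_n\to\Theta$ in probability. The moment bounds upgrade this to mean square. Set $\KK(x,x')=\Theta_{12}$.

Finally, the functions $k_n(x,x')=\E\langle\nabla f(0,x),\nabla f(0,x')\rangle$ satisfy $k_n(y_n)\to\KK(y)$ whenever $y_n\to y$ in $\mathcal X^2$. Given $y_j\to y$, choose increasing $n_j$ with $|k_{n_j}(y_j)-\KK(y_j)|\le1/j$. Then $\KK(y_j)\to\KK(y)$, so $\KK$ is continuous.
\end{proof}

\subsection{Stability of the gradient}

Call a random variable $U_n(x)$ \emph{tame} if $\sup_x\E|U_n(x)|^k=O(n^\delta)$ for all $k\ge1$ and $\delta>0$. Sums and products of a fixed number of tame variables are tame. So is the maximum of $O(n)$ uniformly tame variables: bound its $m$th moment by the sum of their $m$th moments, and take $m$ large.

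By the preceding proof, the scalar values and the largest entries of the vector nodes are tame at $\omega$. So is $\|W\|_{\mathrm{op}}/\sqrt n$ for each matrix $W$. Indeed, an $n\times n$ matrix of independent standard Gaussians has norm greater than $2\sqrt n+t$ with probability at most $2e^{-t^2/2}$ \citep[Corollary 5.35]{Ver10}.

\begin{lemma}\label{lem:stable}
For each fixed $R$, the variable $\sqrt n\,\sup_{\|\theta\|\le R}\|\nabla f(\theta,x)-\nabla f(0,x)\|$ is tame.
\end{lemma}

\begin{proof}
Since $\Lambda$ is bounded, it suffices to treat $F$ on a ball $\|p-\omega\|\le R$. All bounds below are uniform over this ball. Every gate $G$ satisfies
\begin{equation}\label{eq:gate}
\bigl\|\bigl(G'(y)-G'(\tilde y)\bigr)v\bigr\|_{\ell_1}\le c\,\|y-\tilde y\|\,\|v\|
\end{equation}
with $c$ independent of $n$. For (G1), write $y-\tilde y=(\Delta U,\Delta V)$ and $v=(v_U,v_V)$. The vector on the left is $(v_U\,\Delta V+\Delta U\,v_V)/\sqrt n$. It has at most $n$ entries, so the factor $n^{-1/2}$ pays for passing from $\ell_2$ to $\ell_1$. For (G2), apply the Lipschitz bound for $\nabla\psi$ in each coordinate and sum by Cauchy--Schwarz. For (G3), apply it once.

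At $\omega$, the derivative of each gate has tame operator norm. For (G1) this norm is at most $(\|U\|_{\mathrm{op}}+\|V\|_{\mathrm{op}})/\sqrt n$, and for the other gates $\nabla\psi$ grows at most linearly. By induction, every node has a derivative in $p$ of tame operator norm on the whole ball. Indeed, if this holds for the arguments of a gate, they move by a tame amount. By \eqref{eq:gate} the derivative of the gate stays tame, and the chain rule applies.

Now stack the computed nodes into a vector $z(p)$ of dimension $O(n)$, and stack the gates so that $z=G(z,p)$. The stacked map also satisfies \eqref{eq:gate}. Let $G'_p$ be its derivative at $(z(p),p)$, and let $A$ be the part of $G'_\omega$ that acts on $z$. The matrix $A$ is strictly block triangular with a fixed number $m$ of blocks. Hence $(I-A)^{-1}=\sum_{j<m}A^j$ has tame operator norm.

For a unit vector $v$, put $\dot z_p=z'(p)v$. Subtracting the chain rule $\dot z_p=G_p'(\dot z_p,v)$ at $\omega$ from the same rule at $p$ gives
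\begin{equation}\label{eq:resolvent}
\dot z_p-\dot z_\omega=(I-A)^{-1}r,\qquad r=(G'_p-G'_\omega)(\dot z_p,v).
\end{equation}
By \eqref{eq:gate}, $\|r\|_{\ell_1}$ has a tame bound that is uniform in $p$ and $v$. Write $z_{\mathrm{out}}=\Pi z$, and let $a_p$ and $v_a$ be the readout blocks of $p$ and $v$. Then
\[
\sqrt n\,\langle\nabla F(p,x)-\nabla F(\omega,x),v\rangle
=v_a^\top\Pi\bigl(z(p)-z(\omega)\bigr)+(a_p-a_\omega)^\top\Pi\dot z_p+a_\omega^\top\Pi(I-A)^{-1}r .
\]
The first two terms have tame bounds. The third is at most $\|a_\omega^\top\Pi(I-A)^{-1}\|_{\ell_\infty}\|r\|_{\ell_1}$ in absolute value. Since $A$ does not involve the readout, it is independent of $a_\omega$. Given $A$, each of the $O(n)$ entries of $a_\omega^\top\Pi(I-A)^{-1}$ is a centered Gaussian with standard deviation $O(\|(I-A)^{-1}\|_{\mathrm{op}})$. Their maximum is therefore tame.
\end{proof}

Define
\[
\mathcal E_R(x,x')=\sup_{\|\theta\|,\|\theta'\|\le R}\bigl|\langle\nabla f(\theta,x),\nabla f(\theta',x')\rangle-\KK(x,x')\bigr|.
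\]
Lemmas~\ref{lem:init} and~\ref{lem:stable} and Cauchy--Schwarz give
\begin{equation}\label{eq:E}
\sup_{n,x,x'}\E\,\mathcal E_R(x,x')^2<\infty,\qquad \E\,\mathcal E_R(x,x')^2\to0\quad\text{for all }x,x'.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:lin}}

Let $r_\tau=(Y_i-f_\tau(X_i))_i$. Fix $\delta>0$. Choose $R_0$ so that $\|\theta_0\|\le R_0$ and $\|r_0\|_N\le R_0$ with probability at least $1-\delta$ for large $n$. Choose $q$ with $\|I-\eta K\|_{\mathrm{op}}<q<1$, and set
\[
Q=\sum_{j\ge0}q^j,\qquad R=R_0+\eta(\kappa+1)QR_0,\qquad \mathcal E(x)=\max_i\mathcal E_R(x,X_i),\qquad \varepsilon=\max_j\mathcal E(X_j).
\]
By \eqref{eq:E}, Fubini's theorem and dominated convergence, $\varepsilon$ and $\|\mathcal E\|_2$ tend to zero in probability. We work on the event where the two initial bounds hold, $\varepsilon\le1$, and $\|I-\eta K\|_{\mathrm{op}}+\eta\varepsilon\le q$. For large $n$ it has probability at least $1-2\delta$.

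In the ball $\|\theta\|\le R$, the gradients at the sample points have norm at most $\kappa+1$. A step from $\theta_\tau$ in this ball therefore has length at most $\eta(\kappa+1)\|r_\tau\|_N$. If $\theta_{\tau+1}$ is also in the ball, the mean value theorem gives
\begin{equation}\label{eq:step}
f_{\tau+1}=f_\tau+\frac\eta N\sum_ir_{\tau,i}\KK(\cdot,X_i)+e_\tau,\qquad |e_\tau(x)|\le\eta\,\mathcal E(x)\|r_\tau\|_N .
\end{equation}
Evaluating at the sample points shows that $\|r_{\tau+1}\|_N\le q\|r_\tau\|_N$.

Suppose that $\theta_j$ is in the ball and $\|r_j\|_N\le q^jR_0$ for all $j\le\tau$. Summing the step lengths puts $\theta_{\tau+1}$ in the ball, and then $\|r_{\tau+1}\|_N\le q^{\tau+1}R_0$. By induction both statements hold at all times, and the path has length at most $R-R_0$.

Subtracting \eqref{eq:kgd} from \eqref{eq:step} gives
\[
d_0=0,\qquad d_{\tau+1}=d_\tau-\frac\eta N\sum_id_\tau(X_i)\KK(\cdot,X_i)+e_\tau .
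\]
On the sample, $\|d_{\tau+1}\|_N\le q\|d_\tau\|_N+\eta\varepsilon q^\tau R_0$, so $\sum_\tau\|d_\tau\|_N\le\eta\varepsilon Q^2R_0$. Summing the recursion at an arbitrary $x$ now yields
\[
\sup_\tau|d_\tau(x)|\le\eta^2\kappa^2Q^2R_0\,\varepsilon+\eta QR_0\,\mathcal E(x).
\]
Both norms of the right side tend to zero in probability, and $\delta$ was arbitrary. \qed

\begin{remark}\label{rem:rank}
For a fixed number $T$ of steps no rank condition is needed. The same proof works with any $q>\|I-\eta K\|_{\mathrm{op}}$ and $Q=\sum_{j\le T}q^j$.
\end{remark}

\subsection{Early stopping for the stationary kernel}

Let $B$ be obtained from $K$ by replacing each eigenvalue $\lambda$ with $\min\{1,\lambda/\rh^2\}$, and put $V=w^\top Bw/N$. Equality in \eqref{eq:crit} says that $\sigma^2\tr B=\beta^2N\rh^2$.

\begin{lemma}\label{lem:kernel}
For $1\le\tau\le\Tmax$ and $t=\eta\tau$,
\begin{equation}\label{eq:energy}
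\|h_\tau-h^*\|_N^2+\frac1t\|h_\tau-h^*\|_\HH^2\le\frac{2C_\HH^2}t+4V .
\end{equation}
Given $\mathcal D$ and $\omega$, we have $\E V\le\beta^2\rh^2$ and $\Prob\bigl(V>(2\beta^2+4\sigma^2)\rh^2\bigr)\le e^{-N\rh^2}$.
\end{lemma}

\begin{proof}
Define $S:\HH\to\R^N$ by $Sh=(h(X_i)/\sqrt N)_i$, so that $SS^*=K$. Solving \eqref{eq:kgd} gives
\[
h_\tau-h^*=-(I-\eta S^*S)^\tau h^*+S^*\pi(K)w/\sqrt N,\qquad \pi(\lambda)=\eta\sum_{j<\tau}(1-\eta\lambda)^j .
\]
The left side of \eqref{eq:energy} is the quadratic form of $S^*S+I/t$. For $0<\lambda\le1/\eta$ we have $0\le\pi(\lambda)\le\min\{t,1/\lambda\}$. Since $t\le\rh^{-2}$, it follows that
\[
(\lambda+1/t)(1-\eta\lambda)^{2\tau}\le\frac{(1+t\lambda)e^{-2t\lambda}}t\le\frac1t,
\qquad
(\lambda+1/t)\lambda\pi(\lambda)^2\le2\lambda\pi(\lambda)\le2\min\{1,\lambda/\rh^2\}.
\]
These bounds also hold at $\lambda=0$. So the form is at most $C_\HH^2/t$ on the first summand and at most $2V$ on the second, which proves \eqref{eq:energy}.

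The bound on $\E V$ follows from $\E w_i^2\le\sigma^2$. For the tail, let $\zeta$ be an independent standard Gaussian vector. Integrating over $w$ first and using $0\preceq B\preceq I$, we get
\[
\E e^{NV/(4\sigma^2)}=\E e^{w^\top B^{1/2}\zeta/(\sqrt2\sigma)}\le\E e^{\zeta^\top B\zeta/4}=\det(I-B/2)^{-1/2}\le e^{(\tr B)/2}.
\]
Markov's inequality completes the proof.
\end{proof}

\begin{remark}\label{rem:step}
Larger steps change only the constants. If $\eta\widehat\lambda_1\le2-\mu$ with $0<\mu\le1$, then $(1-\eta\lambda)^2\le e^{-\mu\eta\lambda}$ and $0\le\pi(\lambda)\le\min\{t,2/\lambda\}$ on the spectrum. The right side of \eqref{eq:energy} becomes $2C_\HH^2/(\mu t)+12V$.
\end{remark}

\begin{lemma}\label{lem:norms}
For each $u\ge0$, with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:norms}
\|h\|_2^2\le2\|h\|_N^2+\kappa^2\Bigl(\frac4{\sqrt N}+\frac{2u}N\Bigr)\|h\|_\HH^2\qquad\text{for all }h\in\HH .
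\end{equation}
\end{lemma}

\begin{proof}
Put $k_i=\KK(\cdot,X_i)/\kappa$ and $\Delta_i=\E[k_1\otimes k_1]-2k_i\otimes k_i$. Since $\|k_i\|_\HH\le1$ and positive operators have nonnegative Hilbert--Schmidt inner product, $\|\Delta_i\|_{\mathrm{HS}}^2\le5$. We must show that $\sum_i\Delta_i\preceq(4\sqrt N+2u)I$. Define
\[
M_0=0,\qquad M_i=(M_{i-1}+\Delta_i)_+,\qquad m_i=\bigl(N+\|M_i\|_{\mathrm{HS}}^2\bigr)^{1/2},
\]
where $(\cdot)_+$ replaces negative eigenvalues by zero. This operation increases an operator and does not increase its norm. Hence $\sum_i\Delta_i\preceq M_N\preceq m_NI$, and
\[
m_i-m_{i-1}\le\frac{m_i^2-m_{i-1}^2}{2m_{i-1}}\le\frac{\langle M_{i-1},\Delta_i\rangle_{\mathrm{HS}}}{m_{i-1}}+\frac5{2\sqrt N}=\bar\xi_i-2\xi_i+\frac5{2\sqrt N}.
\]
Here $\xi_i=\langle k_i,M_{i-1}k_i\rangle_\HH/m_{i-1}\in[0,1]$, and $\bar\xi_i$ is its mean given $X_1,\dots,X_{i-1}$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the conditional mean of $e^{\bar\xi_i/2-\xi_i}$ is at most $e^{\bar\xi_i/2}(1-\bar\xi_i/2)\le1$. Iterating from $m_0=\sqrt N$ gives
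\[
\E e^{m_N/2}\le e^{\sqrt N/2+5\sqrt N/4}\le e^{2\sqrt N}.
\]
By Markov's inequality, $\Prob(m_N>4\sqrt N+2u)\le e^{-u}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Condition on $\mathcal D$. The initial source residual is bounded in probability by Lemma~\ref{lem:init}. Lemma~\ref{lem:lin}, applied to the source sample, shows that the pretraining displacement is bounded in probability. By Assumption~\ref{ass:res}, the lemma then applies to fine-tuning. Dominated convergence removes the conditioning, so $\sup_\tau(\|d_\tau\|_N+\|d_\tau\|_2)\to0$ in probability. In particular, $g(\tau)=\max_{j\le\tau}D_j^2$ satisfies \eqref{eq:g}. Choose $M$ so that for $n\ge M$, with probability at least $1-\gamma/3$,
\begin{equation}\label{eq:wide}
\sup_\tau\|d_\tau\|_2^2\le N^{-1/2},\qquad g(\Tmax)\le C_gN^{-1/2}.
\end{equation}

For (a), apply Lemma~\ref{lem:norms} with $u=\alpha\sqrt N$, which is independent of the target inputs. By \eqref{eq:radius}, $e^{-u}\le e^{-N\rh^2}$. So with probability at least $1-\gamma-2\,\E e^{-N\rh^2}$ we have \eqref{eq:norms}, \eqref{eq:wide} and $V\le(2\beta^2+4\sigma^2)\rh^2$. We work on this event.

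Suppose that $\Tmax\ge1$, and put $t=\eta\Top$. By \eqref{eq:radius}, $\eta\Tmax\ge1/(2\rh^2)$. Comparing the stopping criterion at $\Top$ and at $\Tmax$ gives
\[
\rh^2\le\frac1t\le\frac1{\eta\Tmax}+\frac{g(\Tmax)}{C_*}\le\frac{2\alpha+C_g/C_*}{\sqrt N}.
\]
Let $C_0=2C_\HH^2+8\beta^2+16\sigma^2$. Lemma~\ref{lem:kernel} gives $\|h_{\Top}-h^*\|_N^2\le C_0/t$ and $\|h_{\Top}-h^*\|_\HH^2\le C_0$. Since $f_\tau-\ftgt=(h_\tau-h^*)+d_\tau$, the bounds \eqref{eq:norms} and \eqref{eq:wide} yield
\[
\|f_{\Top}-\ftgt\|_2^2\le\frac{2+4C_0\bigl(2\alpha+C_g/C_*+\kappa^2(2+\alpha)\bigr)}{\sqrt N}.
\]
If $\Tmax=0$, then $1<\eta\rh^2\le\alpha/\sqrt N$. The error is then $\|h^*\|_2^2\le\kappa^2C_\HH^2\alpha/\sqrt N$, so the same bound holds. This proves (a).

For (b), take $u=\log(3/\gamma)$ in Lemma~\ref{lem:norms}. By Markov's inequality, $V\le3\beta^2\rh^2/\gamma$ with probability at least $1-\gamma/3$. The three events now hold together with probability at least $1-\gamma$. The same calculation, with $C_0=2C_\HH^2+12\beta^2/\gamma$ and $2u/N\le2u/\sqrt N$, gives \eqref{eq:main}. \qed

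\section{The Exponent in the Probability Bound}\label{app:exp}

This section is not used in the proof of Theorem~\ref{thm:main}.

\begin{proposition}
Suppose that $K$ is almost surely positive definite for every $N$. There is a target distribution satisfying the assumptions for which Theorem~\ref{thm:main}(a) fails if $2\,\E e^{-N\rh^2}$ is replaced by $c_1\E e^{-c_2N\rh}$, for all positive $C,c_1,c_2$ independent of $N$ and $\gamma$.
\end{proposition}

\begin{proof}
The operator $\E[\KK(\cdot,X)\otimes\KK(\cdot,X)]$ has infinitely many positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, since otherwise the rank of $K$ would be bounded. Let $\varphi_j$ be $\HH$-orthonormal eigenfunctions, and put $h^\delta=\varphi_1\cos\delta+\varphi_2\sin\delta$. Under $\Prob_\delta$, let $Y-\fPT(X)$ take the values $\pm2\kappa$ with conditional mean $h^\delta(X)$. The assumptions hold with $C_\HH=1$ and $\sigma=2\kappa$. Take $\eta=\min\{1,\kappa^{-2}\}$ and the least $g$, so that the estimator is the same function of the data for all $\delta$. The target in the proposition is $\delta=0$.

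By Theorem~\ref{thm:main}(b), for large $n$ the event
\[
\mathcal A=\bigl\{\|f_{\Top}-\fPT-h^\delta\|_2\le C'N^{-1/4}\bigr\}
\]
has $\Prob_\delta(\mathcal A)\ge1/2$, with $C'$ independent of $\delta$ and $N$. Take $\delta=LN^{-1/4}$. Since $\|h^\delta-h^0\|_2\ge\sqrt{\lambda_2}\,|\sin\delta|$, for a large constant $L$ and all large $N$ the event $\mathcal A$ implies that \eqref{eq:main} fails for the target $\delta=0$. The conditional label probabilities lie in $[1/4,3/4]$ and differ by at most $\delta/4$ between the two models. Hence $\E_0(d\Prob_\delta/d\Prob_0)^2\le e^{N\delta^2}$, and Cauchy--Schwarz gives
\begin{equation}\label{eq:lower}
\Prob_0(\mathcal A)\ge\tfrac14e^{-L^2\sqrt N}.
\end{equation}

Now fix $k$ and apply Lemma~\ref{lem:norms} with $u=\lambda_kN/(8\kappa^2)$ on the span of $\varphi_1,\dots,\varphi_k$. For large $N$ it gives $\widehat\lambda_k\ge\lambda_k/4\ge\rh^2$, except with probability $e^{-u}$. Equality in \eqref{eq:crit} then gives $N\rh^2\ge k\sigma^2/\beta^2$. Therefore
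\[
\E e^{-c_2N\rh}\le e^{-c_2\sigma\sqrt{kN}/\beta}+e^{-\lambda_kN/(8\kappa^2)}.
\]
Choose $k$ large, then $N$ large, then $\gamma$ small. This makes $\gamma+c_1\E e^{-c_2N\rh}$ smaller than the right side of \eqref{eq:lower}.
\end{proof}

\end{document}
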